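# Spurious Orderings and a Sampling Threshold in Regularized Statistical Seriation

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical seriation asks for a matrix whose rows all increase under one unknown ordering of the columns. Dhull et al. [2021] replace the ordering constraint by a quartic penalty of weight $\lambda$. For noiseless data with two rows or at most three columns, they prove that every stationary point is globally optimal. We ask how much of this survives on large random instances.

Our instances are $n\times d$ rank-one matrices with two equal groups of identical columns, where $\min(n,d)\gg\log(nd)$, and our results on them hold with high probability. Suppose the matrix is binary and each entry is observed without noise with constant probability $p$. If $p<p^*\approx0.032$, then for every $\lambda>0$ some local minimum ranks the groups backwards on the unobserved entries of every row. The constant is sharp: if $p>p^*$ and $\lambda nd$ is small, every stationary point is close to the truth. If $p<p^*$ and $\lambda nd\to\infty$, then almost every ordering of the columns is realized, up to a vanishing fraction of pairs, by a spurious local minimum. For $n=d$ and fixed $\lambda$, there are at least $(d!)^{2/7-o(1)}$ such minima. The last two statements also hold under full observation with Bernoulli noise, for group means $p\pm\gamma$ with $p\ne1/2$ and a sufficiently small constant $\gamma>0$.

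## 1 INTRODUCTION

Suppose that several reviewers score a set of papers. Each reviewer has a personal scale, but all agree on which of two papers is better. The rows of the mean score matrix are then monotone under a common unknown ordering. Estimating such a matrix is the statistical seriation problem [Flammarion et al., 2019].

Least squares for this problem involves a search over all orderings. Dhull et al. [2021] avoid the search by penalizing every pair of rows that disagree about a pair of columns, and then running gradient descent. They support the method with two guarantees on its stationary points.

- For noiseless data with two rows or at most three columns, all stationary points are global minima (their Theorem 2).
- For two rows, suppose one group of columns dominates another in the data, and each pair of columns across the groups is observed together in some row. Then every stationary point keeps this dominance, even on unobserved entries (their Theorem 4).

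In low-rank matrix completion, a large matrix and a random design are what make the landscape benign [Ge et al., 2016]. One might therefore expect both guarantees to extend at least to large random instances. We show that they do not. On some very easy instances, knowing that a matrix is a local minimum says almost nothing about how it orders the columns.

### 1.1 PROBLEM FORMULATION

Let $\mathcal M$ be the set of $n\times d$ matrices whose rows are non-decreasing under a common permutation of the columns. We observe $Y\in[0,1]^{n\times d}$ on a set $\Omega$, and wish to estimate $A^*=\mathbb E Y\in\mathcal M$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The objective of Dhull et al. [2021], minimized over $[0,1]^{n\times d}$, is

$$L(A)=\sum_{(i,j)\in\Omega}(A_{ij}-Y_{ij})^2+\lambda R(A),\qquad R(A)=\sum_{i,i'\in[n]}\sum_{j,k\in[d]}\big((A_{ij}-A_{ik})(A_{i'j}-A_{i'k})\big)_-^2. \tag{1}$$

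Let $d$ be even, and split $[d]$ into equal halves $I_+$ and $I_-$. Put $\chi_j=\pm1$ for $j\in I_\pm$. We consider two models.

- **Noiseless model.** Here $Y_{ij}=A^*_{ij}=(1+\chi_j)/2$, and each entry belongs to $\Omega$ independently with probability $p$.
- **Bernoulli model.** Here $A^*_{ij}=p+\gamma\chi_j$, all entries are observed, and the $Y_{ij}\sim\mathrm{Ber}(A^*_{ij})$ are independent.

A local minimum is *spurious* if it is not global. We call $\widehat A\in[0,1]^{n\times d}$ a *trap* if it is spurious and minimizes $L$ over a compact subset of $\mathbb R^{n\times d}$ on whose boundary $L>L(\widehat A)$. A descent method with short enough steps, started near a trap, never leaves that subset.

### 1.2 OUR CONTRIBUTIONS

**A sampling threshold.** Define

$$r^*=\max_{0\le a\le1/4}\frac{a(1-2a)(1-4a)}{(1-a)^3+1-2a},\qquad p^*=\frac{r^*}{1+r^*}\approx0.032. \tag{2}$$

In the noiseless model with $p<p^*$, both guarantees above fail on large matrices for every $\lambda>0$ (Theorem 1). This statement is false for every larger constant, because for $p>p^*$ and small $\lambda nd$ all stationary points are accurate (Theorem 2).

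**Almost every ordering is a local minimum.** When $\lambda nd$ is large, we construct a trap that approximately follows a prescribed permutation. This works for almost all permutations, in the noiseless model with $p<p^*$ (Theorem 4) and in the Bernoulli model with $p\neq1/2$ and small $\gamma$ (Theorem 5).

**An extension to all sizes.** For small $\lambda nd$, the noiseless guarantee holds for every monotone matrix whose columns are observed together often enough (Proposition 3).

## 2 OUR CONSTRUCTION

Put $q=1-p$ and $r=p/q$. In the noiseless model, fill in the matrix as follows, for some $0\le a<1/2$.

| | observed entries | unobserved entries |
|---|---|---|
| columns in $I_+$ | $1$ | $a$ |
| columns in $I_-$ | $0$ | $1-a$ |

This matrix fits the data exactly and reverses the groups on the unobserved entries. Its penalty is approximately $n^2d^2pq^3e(a)$, where

$$e(a)=r(1-a)^4+(1-2a)^2(2a^2+r). \tag{3}$$

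At $a=0$, a disagreement needs two observed entries, so the penalty has order $p^2$. At $a=1/4$, one observed entry suffices, and the penalty has order $p$. For small $p$, moving toward the truth therefore raises the penalty before lowering it. The function $e$ has a local minimum in $(0,1/4)$ exactly when $p<p^*$.

We prove that this minimum survives when all $nd$ entries may vary. For larger $\lambda$ it keeps its shape, but shrinks toward a constant matrix.

The shrinking leaves room for a second step. We cut a prescribed ordering into $K$ clusters of columns, build one small copy of the construction in each cluster, and stack the copies. The bottom cluster receives a few extra columns from $I_+$, so the data press the stack together gently. Each cluster is rigid enough to withstand this pressure, and no column can pass to another cluster.

## 3 RELATED WORK

**Seriation.** Flammarion et al. [2019] show that least squares is minimax optimal up to logarithmic factors. Efficient estimators for related models are studied by Mao et al. [2020]. Pilliat et al. [2024] attain the minimax rate for permuted isotonic matrices in polynomial time, up to logarithmic factors. These methods do not optimize (1). To our knowledge, the results of Dhull et al. [2021] are the only published guarantees on its landscape.

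**Benign and spurious landscapes.** Ge et al. [2016, 2017] rule out spurious local minima for regularized low-rank completion under random sampling, even at vanishing sampling rates. Ma et al. [2018] study a rank-one problem under fixed designs, and their work inspired (1). Cheng and Ge [2018] build spurious minima for completion under non-uniform sampling. Like them, we start from a block-structured minimum of an averaged objective. Yalcin et al. [2022] obtain exponentially many spurious minima from specially chosen instances. Our designs are uniform or complete.

**Interacting particles.** The penalty in (1) is a pairwise interaction between columns. We separate its stability under motions of a whole group from its stability under motions of one member. This parallels the two stability conditions of Fellner and Raoul [2010]. Pattern formation in dense particle systems is studied by Sütő [2011]. We also use the standard passage from pair counts to mixing [Chung et al., 1989], and we test stationarity along the error direction as in Ge et al. [2017].

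## 4 THEORETICAL PROPERTIES

### 4.1 THE NOISELESS SETTING

Our first result holds for all values of the tuning parameter at once.

**Theorem 1.** *Consider the noiseless model with $0<p<p^*$. There is $C=C(p)$ such that, if $\min(n,d)\ge C\log(nd)$, the following holds with probability at least $1-1/(nd)$. For every $\lambda>0$ there is a trap $\widehat A$ with*

$$\widehat A_{ij}<\widehat A_{ik}\quad\text{whenever } j\in I_+,\ k\in I_-\text{ and }(i,j),(i,k)\notin\Omega,$$

*and with $\|\widehat A-A^*\|_F^2\ge0.24\,nd$.*

Appendix B contains the proof. The instance satisfies every hypothesis of the two guarantees in Section 1, apart from the size restrictions. The next result shows that $p^*$ cannot be increased.

**Theorem 2.** *Consider the noiseless model with $p^*<p<1$, and let $\delta>0$. There is $C=C(p,\delta)$ such that, if $\min(n,d)\ge C\log(nd)$, the following holds with probability at least $1-1/(nd)$. For every $0<\lambda\le1/(Cnd)$, every stationary point $\widehat A$ satisfies $\|\widehat A-A^*\|_F^2\le\delta\,nd$.*

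Appendix C contains the proof. Under weak regularization, the normalized error of the worst local minimum thus drops at $p^*$ from at least $0.24$ to nearly zero. With more observations, an exact statement holds for general matrices.

**Proposition 3.** *For each $\beta>1/9$ there is $c=c(\beta)>0$ with the following property. Let $Y\in\mathcal M\cap[0,1]^{n\times d}$, and suppose that for all columns $j,k$,*

$$\sum_{i:\,(i,j),(i,k)\in\Omega}(Y_{ij}-Y_{ik})^2\ \ge\ \beta\sum_{i\in[n]}(Y_{ij}-Y_{ik})^2.$$

*Then for $0<\lambda\le c/(nd)$, every stationary point is a global minimum.*

Appendix D contains the proof. In the noiseless model, the hypothesis holds with high probability when $p>1/3$ and $n\gg\log d$.

We now turn to stronger regularization. Say that $A$ *follows the permutation $\pi$ at resolution $K$* if

$$A_{i,\pi(a)}<A_{i,\pi(b)}\quad\text{for every row $i$ and all positions with }b-a\ge3d/K.$$

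Every row then agrees with $\pi$ on all but an $O(1/K)$ fraction of the pairs. For a constant $c_0>0$, we consider integers $K$ in the range

$$n\ge\frac{\log(nd)}{c_0},\qquad 2\le K\le c_0\min\Big\{\sqrt{d/\log(nd)},\ (\lambda nd)^{1/7}\Big\}. \tag{4}$$

**Theorem 4.** *Consider the noiseless model with $0<p<p^*$. There is $c_0=c_0(p)>0$ such that, under (4), the following holds with probability at least $1-1/(nd)$. For all but a $1/(nd)$ fraction of the permutations $\pi$, some trap follows $\pi$ at resolution $K$. In particular, there are at least $(K/20)^d$ traps.*

Appendix B contains the proof. For $n=d$ and any fixed $\lambda>0$, we may take $K$ of order $d^{2/7}$, which gives $(d!)^{2/7-o(1)}$ traps. This includes the value $\lambda=9$ used in the simulations of Dhull et al. [2021].

### 4.2 THE NOISY SETTING

Noise can play the role of the missing entries.

**Theorem 5.** *For each $p\in(0,1)\setminus\{1/2\}$ there is $\gamma_0(p)>0$ with the following property. Consider the Bernoulli model with $0<\gamma\le\gamma_0(p)$. There is $c_0=c_0(p,\gamma)>0$ such that, under (4), the conclusions of Theorem 4 hold with the same probability. Moreover, these traps satisfy $\|\widehat A-A^*\|_F^2\ge\gamma^2nd/2$.*

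Appendix B contains the proof. The signal $\gamma$ is a constant, so the column sums identify the two groups exactly with high probability. The traps of Theorems 4 and 5 lose this signal: they are close to constant matrices, and their small variations follow the prescribed ordering.

## 5 CONCLUSIONS AND DISCUSSION

The guarantees for all stationary points of (1) do not extend to large random instances, even of rank one. In the regimes of Theorems 1, 4 and 5, any accuracy guarantee must use more than local optimality, such as the initialization. We do not claim that the initializations of Dhull et al. [2021] lead to our traps.

Our matching upper bound on the threshold needs small $\lambda nd$. We leave open whether traps persist above $p^*$ for fixed $\lambda$, in particular at the sampling rate $0.3$ of their experiments. We also leave open the fully observed noiseless case with large $\lambda$.

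## References

Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. In *COLT*, 2018.

F. Chung, R. Graham, and R. Wilson. Quasi-random graphs. *Combinatorica*, 9(4):345–362, 1989.

K. Dhull, J. Wang, N. B. Shah, Y. Li, and R. Ravi. A heuristic for statistical seriation. In *UAI*, PMLR 161:621–631, 2021.

K. Fellner and G. Raoul. Stable stationary states of non-local interaction equations. *Math. Models Methods Appl. Sci.*, 20:2267–2291, 2010.

N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 25(1):623–653, 2019.

R. Ge, J. D. Lee, and T. Ma. Matrix completion has no spurious local minimum. In *NeurIPS*, 2016.

R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In *ICML*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

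Y. Ma, A. Olshevsky, C. Szepesvári, and V. Saligrama. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. In *ICML*, 2018.

C. Mao, A. Pananjady, and M. J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 48(6):3183–3205, 2020.

E. Pilliat, A. Carpentier, and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. In *SODA*, 2024.

A. Sütő. Ground state at high density. *Commun. Math. Phys.*, 305:657–710, 2011.

B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. In *AISTATS*, 2022.

## A PRELIMINARIES

### A.1 THE GRADIENT

Write $A_j$ for the $j$th column of $A$, and $\omega_{ij}=\mathbf 1\{(i,j)\in\Omega\}$. On $\mathbb R^n$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and its norm $\|\cdot\|$. Define

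$$f(v)=\|v_+\|^2\|v_-\|^2,\qquad \Gamma(v)=\|v_-\|^2v_+-\|v_+\|^2v_-.$$

The map $\Gamma$ is odd, and the derivative of $f$ at $v$ in direction $u$ is $2\langle\Gamma(v),u\rangle$. Since $R(A)=2n^2\sum_{j,k}f(A_j-A_k)$,

$$\frac{\partial L}{\partial A_{ij}}=2\omega_{ij}(A_{ij}-Y_{ij})+8\lambda n\sum_k\Gamma(A_j-A_k)_i. \tag{5}$$

On $[0,1]^{n\times d}$, this is nonnegative where $A_{ij}=1$ and nonpositive where $A_{ij}=0$. Hence constrained stationarity is equivalent to $\nabla L=0$.

### A.2 REGULARITY

Let $\xi=\omega$ in the noiseless model and $\xi=Y$ in the Bernoulli model. Call $\xi$ *$\zeta$-regular* if, for all $j\ne k$, each of the four patterns $(\xi_{ij},\xi_{ik})$ has frequency within $\zeta$ of its probability under two independent $\mathrm{Ber}(p)$ bits. Call a set of columns *$\zeta$-regular* if, in each row of $\xi$, its fraction of ones is within $\zeta$ of $p$.

If $\xi$ is $\zeta$-regular, the Gram matrix of the vectors $\xi_k-p$ has diagonal entries at most $1$, and other entries at most $\zeta$ in absolute value. Bounding its operator norm gives, for every nonempty $S\subseteq[d]$ and $x\in\mathbb R^n$,

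$$\frac1{|S|}\sum_{k\in S}\langle x,\xi_k-p\rangle^2\le\Big(\frac1{|S|}+\zeta\Big)\|x\|^2. \tag{6}$$

All concentration estimates use the inequality of Hoeffding [1963]. A sum of $N$ variables, each in an interval of length one, deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/N}$. The variables may be independent or drawn without replacement.

## B PROOFS OF THEOREMS 1, 4 AND 5

We treat the noiseless model with $p<p^*$ and the Bernoulli model with $p\ne1/2$ together. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the model and on $p$. We choose $\eta>0$ small in terms of them, and set $\gamma_0=\eta^2/4$. The constant $c_0$ in (4) is chosen last. Here $o(1)$ denotes a quantity that tends to zero with $c_0$, for fixed $p,\gamma,\eta$.

### B.1 THE LIMITING TEMPLATE

Consider first the noiseless model. For $0\le a\le1/4$ we have $a(1-4a)\le1/16$ and $(1-a)^3\ge\frac34(1-2a)$. Hence $r^*\le1/28$. From (3),

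$$e'(a)/4=a(1-2a)(1-4a)-r\big((1-a)^3+1-2a\big).$$

This cubic is negative at $0$, positive at a maximizer in (2), negative at $1/4$, and positive for large $a$. Its roots are therefore simple. Let $\alpha\in(0,1/4)$ be the smallest, so that $e''(\alpha)>0$. On $[1/6,1/4]$ we have $e''/4\le-1/3+5r<0$, so $\alpha<1/6$.

A *profile* is a function from $\{0,1\}$ to $\mathbb R$. Define profiles $t_\pm$ and a center $\theta$ as follows.

- In the noiseless model, $t_+(1)=\frac12$, $t_+(0)=\alpha-\frac12$, $t_-=-t_+$ and $\theta=\frac12$.
- In the Bernoulli model, $t_\pm(s)=s-p$ and $\theta=p$.

The *template* is $T_{ij}=t_{\chi_j}(\xi_{ij})$. In both models $Y=\theta+T$ on $\Omega$, and the largest and smallest profile values differ by exactly $1$.

To linearize $\Gamma$, define the self-adjoint operator

$$(H_vu)_i=\kappa_{v,i}u_i-2\langle v_-,u\rangle(v_+)_i-2\langle v_+,u\rangle(v_-)_i.$$

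Here $\kappa_{v,i}$ equals $\|v_-\|^2$ if $v_i>0$, equals $\|v_+\|^2$ if $v_i<0$, and is their average if $v_i=0$. Note that $H_{-v}=H_v$.

The definitions of $f,\Gamma,H$ also apply to functions of two independent $\mathrm{Ber}(p)$ bits $\xi,\xi'$, with expectation in place of the average over rows. For signs $a,b$ and profiles $z,z'$, put

$$v^{ab}=t_a(\xi)-t_b(\xi'),\qquad Q_{ab}(z,z')=\langle u,H_{v^{ab}}u\rangle,\quad\text{where }u=z(\xi)-z'(\xi').$$

Whenever $v^{ab}$ takes the value zero, its distribution is symmetric. So $Q_{ab}(z,z')$ is the quadratic term in the expansion of $f(v^{ab}+u)$.

**Lemma 6.** *There are $J,c>0$ such that the following hold.*

*(a) The sum $\sum_b\mathbb E[\Gamma(v^{ab})\mid\xi=s]$ equals $Jt_a(s)$, except that it is zero for $s=0$ in the noiseless model.*

*(b) For each sign $a$, $\sum_bQ_{ab}(z,0)\ge c\,(z(0)^2+z(1)^2)$.*

*(c) Take two nonempty finite families of profiles, one for each sign. With $j$ ranging over family $a$ and $k$ over family $b$,*

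$$\sum_{a,b}\operatorname*{avg}_{j,k}Q_{ab}(z_j,z_k)\ge c\sum_{a,b}\operatorname*{avg}_{j,k}\mathbb E\big(z_j(\xi)-z_k(\xi')\big)^2.$$

*Proof.* By symmetry, we may take $a=+$ in (a) and (b). Write $z_s=z(s)$. In the noiseless model, put $x=1-\alpha$ and $y=1-2\alpha$.

(a) In the Bernoulli model, $\Gamma(v^{ab})=pq(\xi-\xi')$, so $J=2pq$.

In the noiseless model, $\Gamma(v^{++})=pqx^3(\xi-\xi')$. The variable $v^{+-}$ takes the values $1,\alpha,\alpha,-y$ on the patterns $11,10,01,00$. For $s=1$ the sum is positive, and this defines $J$. For $s=0$ it is

$$-p^2qx^3+pq^2y^2\alpha-qy(p^2+2pq\alpha^2)=pq^2e'(\alpha)/4=0.$$

(b) In the Bernoulli model, $Q_{ab}(z,0)=pq(pz_1^2+qz_0^2-4pqz_0z_1)$. This is positive definite because $4pq<1$. In the noiseless model,

$$\begin{aligned}Q_{++}(z,0)/(pq^3)&=x^2\big(r(1+r)z_1^2+(1+r)z_0^2-4rz_0z_1\big),\\ Q_{+-}(z,0)/(pq^3)&=(1+r)y^2z_1^2+(y^2-4\alpha y+r+2\alpha^2)z_0^2-4y(r+\alpha)z_0z_1.\end{aligned}$$

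Since $y\ge4\alpha$, the sum is at least $y^2z_1^2+x^2z_0^2-(8r+4\alpha)|z_0z_1|$. The claim follows from $8r+4\alpha\le20/21<10/9\le2xy$.

(c) Let $\bar z_\pm$ be the means of the families. The left side equals

$$\sum_{a,b}Q_{ab}(\bar z_a,\bar z_b)+2\sum_{a,b}\operatorname*{avg}_jQ_{ab}(z_j-\bar z_a,0),$$

and the right side decomposes in the same way. By (b), it suffices to treat one profile for each sign.

In the Bernoulli model all the $Q_{ab}$ coincide, so the same decomposition reduces further to a single profile $z$. Then $u=(z_1-z_0)v^{ab}$. Homogeneity of $f$ gives $Q_{ab}(z,z)=6p^2q^2(z_1-z_0)^2$, as required.

In the noiseless model, let $\tilde t_\pm=t_\pm+\bar z_\pm$, and put

$$s=\tilde t_+(1)-\tilde t_-(1),\qquad s'=\tilde t_+(1)-\tilde t_-(0),\qquad s''=\tilde t_+(0)-\tilde t_-(1).$$

Near the template, $\sum_{a,b}f(\tilde t_a(\xi)-\tilde t_b(\xi'))$ equals $pq^3$ times

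$$r(s-s')^4+r(s-s'')^4+2(s-s'-s'')^2(rs^2+s'^2+s''^2).$$

Substitute $s'=\alpha s+g+h$ and $s''=\alpha s+g-h$. The expression is even in $h$, and at $h=0$ it equals $2s^4e(\alpha+g/s)$. Its quadratic term at $(s,g,h)=(1,0,0)$ is therefore

$$12e(\alpha)(s-1)^2+e''(\alpha)g^2+(12rx^2+4y^2)h^2,$$

which is positive definite. The numbers $(s-1,g,h)$ are linear coordinates for $(\bar z_+,\bar z_-)$ modulo a common constant. Adding such a constant does not change the right side of (c). ∎

### B.2 ONE CLUSTER

Let $m\ge\eta^{-2}$, and write $\sum'=\frac1m\sum$. Assume that $\xi$ is $\eta^2$-regular. A *cluster* is a set $S$ of columns such that both sets $S\cap I_\pm$ are $\eta^2$-regular and have size $(1+O(\eta^2))m$. For $j,k\in S$, put

$$H_{jk}=H_{T_j-T_k},\qquad(\mathcal H\Delta)_j=\sum\nolimits'_{k\in S}H_{jk}(\Delta_j-\Delta_k).$$

For $j\ne k$, regularity shows that the weights $\kappa_{jk,i}$ of $H_{jk}$ lie in $[c,C]$.

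**Lemma 7.** *Let all entries of $\Delta$ be at most $2\eta$ in absolute value. With $j,k$ ranging over $S$:*

*(a) $\sum'_k\Gamma(T_j+\Delta_j-T_k-\Delta_k)_i=J\omega_{ij}T_{ij}+(\mathcal H\Delta)_{ij}+O(\eta^2)$ for all $i,j$;*

*(b) $\sum'_k\langle\Delta_j,H_{jk}\Delta_j\rangle\ge c\|\Delta_j\|^2-C\eta^3$ for all $j$;*

*(c) $\sum'_j\langle\Delta_j,(\mathcal H\Delta)_j\rangle\ge c\sum'_j\sum'_k\|\Delta_j-\Delta_k\|^2-C\eta^3$.*

*Proof.* Terms with $j=k$ are absorbed in the errors, since $1/m\le\eta^2$.

(a) Let $v=T_j-T_k$ and $u=\Delta_j-\Delta_k$. For small $\eta$, adding $u$ preserves the sign of every nonzero entry of $v$. If $v$ has a zero entry, then $\|v_+\|^2-\|v_-\|^2=O(\eta^2)$. Thus $\Gamma(v+u)=\Gamma(v)+H_vu+O(\eta^2)$ entrywise. The numbers $\|v_\pm\|^2$ are within $O(\eta^2)$ of their limiting values. Summing over the regular sets $S\cap I_\pm$ and applying Lemma 6(a) proves the claim.

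(b) and (c) Write $\Delta_j=Z_j+\Delta_j^\perp$, where $Z_{ij}=z_j(\xi_{ij})$ is the orthogonal projection onto functions of $\xi_j$. Let $P_{jk}$ be the projection onto functions of $(\xi_j,\xi_k)$.

The inner product of $\Delta_j^\perp$ with the indicator of $\{\xi_j=s,\ \xi_k=s'\}$ is $\pm\langle\Delta_j^\perp\mathbf 1\{\xi_j=s\},\xi_k-p\rangle$. Each pattern has frequency at least $c$. So (6) and Cauchy–Schwarz give

$$\sum\nolimits'_k\|P_{jk}\Delta_j^\perp\|\le C\eta^2\quad\text{for every }j. \tag{7}$$

The operator $H_{jk}$ preserves the range of $P_{jk}$. On the orthogonal complement, it multiplies by the weights $\kappa_{jk,i}\ge c$. Hence, if $Z$ lies in that range and $\|Z\|,\|W\|\le C\eta$,

$$\langle Z+W,H_{jk}(Z+W)\rangle\ge\langle Z,H_{jk}Z\rangle+c\|W\|^2-C\eta\|P_{jk}W\|.$$

For (b), take $Z=Z_j$ and $W=\Delta_j^\perp$. For (c), take $Z=Z_j-Z_k$ and $W=\Delta_j^\perp-\Delta_k^\perp$, and note that the left side of (c) equals $\frac12\sum'_j\sum'_k\langle Z+W,H_{jk}(Z+W)\rangle$.

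In both cases, $\langle Z,H_{jk}Z\rangle$ and $\|Z\|^2$ are within $O(\eta^4)$ of their limiting versions. Now sum, apply Lemma 6(b) or 6(c), and use (7) together with $\|Z+W\|^2\le2\|Z\|^2+2\|W\|^2$. ∎

### B.3 STACKING CLUSTERS

Take $K=1$ for Theorem 1, and take $K$ as in (4) otherwise. Put $m=d/(2K)$ and $m'=\lceil\eta^2m\rceil$.

Fix a permutation $\pi$, and list each of $I_\pm$ in the order of $\pi$. Partition the columns into $S_1,\dots,S_K$ as follows. For $\ell<K$, the set $S_{\le\ell}=S_1\cup\dots\cup S_\ell$ consists of the first $\lfloor\ell m\rfloor+m'$ columns of $I_+$ and the first $\lfloor\ell m\rfloor$ columns of $I_-$.

We have $\mathbb E[\omega_{ij}T_{ij}]=\bar\gamma\chi_j$, where $\bar\gamma=p/2$ in the noiseless model and $\bar\gamma=\gamma$ in the Bernoulli model. The hypotheses make $n$ and $m$ at least a large constant times $\log(nd)$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-(nd)^{-3}$.

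- **(E1)** The matrix $\xi$ is $\eta^2$-regular, and every $S_\ell$ is a cluster.
- **(E2)** For all $i$ and $\ell\le K$, $\sum_{j\in S_{\le\ell}}\omega_{ij}T_{ij}=\bar\gamma m'\mathbf 1\{\ell<K\}+O(\sqrt{d\log(nd)})$.
- **(E3)** $\sum_{i,j}\chi_j\omega_{ij}T_{ij}=\bar\gamma nd+O(\sqrt{nd\log(nd)})$.

These events do not involve $\lambda$. Assume that they hold.

Let $\epsilon\in(0,1)$ solve $1-\epsilon=4J\lambda nm\epsilon^3$. Put $\nu=J/(1-\epsilon)$, and write $A=\theta+\epsilon X$. By (5), the gradient of $L$ is a positive multiple of

$$G_{ij}=\nu\,\omega_{ij}(\epsilon X_{ij}-T_{ij})+\sum\nolimits'_{k\in[d]}\Gamma(X_j-X_k)_i.$$

Let $\mathcal N\subset\mathbb R^{n\times d}$ consist of the matrices $A$ for which there are offsets $h_{i\ell}$ and errors $\Delta_{ij}$ with

$$X_{ij}=T_{ij}+h_{i\ell}+\Delta_{ij}\ \ (j\in S_\ell),\qquad|\Delta_{ij}|\le\eta,\qquad|h_{i,\ell+1}-h_{i\ell}-1|\le3\eta. \tag{8}$$

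This is a closed polyhedron. Each row of $X$ has oscillation at most $2K$ and contains an observed entry. So $L$ is coercive on $\mathcal N$ and attains its minimum there.

**Lemma 8.** *Every minimizer of $L$ over $\mathcal N$ is an interior point of $\mathcal N$. If $K\ge2$, all its entries equal $\theta+o(1)$.*

*Proof.* Fix a minimizer and a representation (8). Steps 1 and 2 are needed only for $K\ge2$. For $K=1$, the terms $N^\pm$ below are zero, and the equality in (11) holds because a whole row can be shifted.

**Step 1: the data compress the stack.** Shifting a row is feasible, and $\Gamma$ is odd. Hence $\sum_j\omega_{ij}(\epsilon X_{ij}-T_{ij})=0$. Condition (4) gives $K^2\epsilon=o(1)$, because $\epsilon^3\le CK/(\lambda nd)$. Each row has at least $cd$ observed entries, so (E2) yields

$$|\epsilon X_{ij}|\le C\big(K\epsilon+\sqrt{\log(nd)/d}\big)=o(1)/K.$$

This proves the second assertion. It also shows that, for $\ell<K$,

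$$\Pi_{i\ell}:=\nu\sum\nolimits'_{j\in S_{\le\ell}}\omega_{ij}(T_{ij}-\epsilon X_{ij})=\nu\big(\bar\gamma m'/m+o(1)\big)\in(0,C\eta^2]. \tag{9}$$

**Step 2: neighboring clusters touch lightly.** If $j\in S_\ell$ and $k\in S_{\ell'}$ with $\ell'\ge\ell+2$, then

$$X_{ik}-X_{ij}\ge1-8\eta>0\quad\text{for all }i, \tag{10}$$

so $\Gamma(X_j-X_k)=0$.

If instead $k\in S_{\ell+1}$, then $-3\le X_{ij}-X_{ik}\le5\eta$. The rows with $\xi_{ij}=\xi_{ik}=0$ show that $w_{jk}:=\|(X_k-X_j)_+\|^2$ lies in $[c,C]$. Moreover, $\Gamma(X_j-X_k)_i$ equals $w_{jk}(X_{ij}-X_{ik})_+$ minus a number in $[0,C\eta^2]$. For $j\in S_\ell$, define

$$N^+_{ij}=\sum\nolimits'_{k\in S_{\ell+1}}w_{jk}(X_{ij}-X_{ik})_+,\qquad N^-_{ij}=\sum\nolimits'_{k\in S_{\ell-1}}w_{kj}(X_{ik}-X_{ij})_+,$$

where $S_0=S_{K+1}=\emptyset$. For $\ell<K$, let $\Phi_{i\ell}=\sum'_{j\in S_\ell}N^+_{ij}=\sum'_{k\in S_{\ell+1}}N^-_{ik}$. Interactions inside $S_{\le\ell}$ cancel, so

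$$\sum\nolimits'_{j\in S_{\le\ell}}G_{ij}=\Phi_{i\ell}-\Pi_{i\ell}-\Psi_{i\ell},\qquad0\le\Psi_{i\ell}\le C\eta^2.$$

Suppose that $h_{i,\ell+1}-h_{i\ell}=1+3\eta$. Then $\Phi_{i\ell}=0$, and the sum is negative by (9). Raising $S_{\le\ell}$ in row $i$ is feasible and decreases $L$, a contradiction.

Suppose that the difference is $1-3\eta$. A constant fraction of the pairs in $S_\ell\times S_{\ell+1}$ have $T_{ij}-T_{ik}=1$, and hence $X_{ij}-X_{ik}\ge\eta$. So $\Phi_{i\ell}\ge c\eta$, and the sum is positive. Lowering $S_{\le\ell}$ gives a contradiction.

Thus every offset can move in both directions, and

$$\sum_{j\in S_\ell}G_{ij}=0\quad(\ell\le K),\qquad0<\Phi_{i\ell}\le C\eta^2\quad(\ell<K). \tag{11}$$

**Step 3: an inequality for each entry.** In each row and cluster, subtract from $\Delta$ its mean over the observed entries, and add that mean to the offset. We keep the same notation, so that now $|\Delta_{ij}|\le2\eta$. Moving one of the original errors toward this mean is feasible in (8). Therefore $\Delta_{ij}G_{ij}\le0$.

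Since $\nu(\epsilon X-T)=\nu\epsilon(X-T)-JT$, Lemma 7(a) gives

$$G_{ij}=\nu\epsilon\,\omega_{ij}(h_{i\ell}+\Delta_{ij})+(\mathcal H\Delta)_{ij}+N^+_{ij}-N^-_{ij}+O(\eta^2).$$

Both $\omega_{ij}\Delta_{ij}$ and $(\mathcal H\Delta)_{ij}$ sum to zero over $j\in S_\ell$. By (11), it follows that $\nu\epsilon h_{i\ell}=O(\eta^2)$. Dropping the nonnegative term $\nu\epsilon\,\omega_{ij}\Delta_{ij}^2$, we obtain

$$\Delta_{ij}\big((\mathcal H\Delta)_{ij}+N^+_{ij}-N^-_{ij}\big)\le C\eta^2|\Delta_{ij}|. \tag{12}$$

The constant does not depend on $\lambda$ or $K$.

**Step 4: the errors are small on average, and in every row.** Work in one cluster, and put $s_i^2=\sum'_j\Delta_{ij}^2$. The observed entries form a constant fraction of the row, and $\Delta$ has mean zero on them. Hence $s_i^2\le C\sum'_j\sum'_k(\Delta_{ij}-\Delta_{ik})^2$. Summing (12) over $j$ and using (11) gives

$$\sum\nolimits'_j\Delta_{ij}(\mathcal H\Delta)_{ij}\le C\eta^3. \tag{13}$$

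Average over $i$ and apply Lemma 7(c) to get $\sum'_j\|\Delta_j\|^2\le C\eta^3$. The definition of $\mathcal H$ now gives

$$(\mathcal H\Delta)_{ij}=\sum\nolimits'_k\kappa_{jk,i}(\Delta_{ij}-\Delta_{ik})+O\big(\|\Delta_j\|+\eta^{3/2}\big). \tag{14}$$

Insert this in (13) and symmetrize in $j,k$. We obtain $cs_i^2-C\eta^{3/2}s_i\le C\eta^3$. Thus $s_i\le C\eta^{3/2}$ in every row of every cluster.

**Step 5: the errors are small in every column and every entry.** Restrict the sum $\Phi_{i\ell}$ to pairs with $T_{ij}-T_{ik}=1$. Jensen's inequality and Step 4 give

$$C\eta^2\ge\Phi_{i\ell}\ge c\big(1+h_{i\ell}-h_{i,\ell+1}-C\eta^{3/2}\big)_+.$$

So $h_{i,\ell+1}-h_{i\ell}\ge1-C\eta^{3/2}$. With Step 4, this shows that $N^+_{ij}\le C\eta^{3/2}$ when $\Delta_{ij}\le0$, and that $N^-_{ij}\le C\eta^{3/2}$ when $\Delta_{ij}\ge0$. In the other cases these terms contribute nonnegatively to the left side of (12). Hence

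$$\Delta_{ij}(\mathcal H\Delta)_{ij}\le C\eta^{3/2}|\Delta_{ij}|. \tag{15}$$

Average (15) over $i$, and use Lemma 7(b) and $\sum'_k\|\Delta_k\|\le C\eta^{3/2}$. This gives $c\|\Delta_j\|^2-C\eta^3\le C\eta^{3/2}\|\Delta_j\|$, so $\|\Delta_j\|\le C\eta^{3/2}$.

Now (14) reads $(\mathcal H\Delta)_{ij}=\big(\sum'_k\kappa_{jk,i}\big)\Delta_{ij}+O(\eta^{3/2})$. Therefore (15) gives $|\Delta_{ij}|\le C\eta^{3/2}$.

Finally, $\Phi_{i\ell}>0$ means that $X_{ij}>X_{ik}$ for some $j\in S_\ell$ and $k\in S_{\ell+1}$. This forces $h_{i,\ell+1}-h_{i\ell}\le1+C\eta^{3/2}$. For small $\eta$, the recentered representation satisfies all inequalities in (8) strictly. ∎

### B.4 COMPLETING THE PROOFS

Let $\widehat A$ minimize $L$ over $\mathcal N$. By Lemma 8 and coercivity, the intersection of $\mathcal N$ with a large ball is a compact set on whose boundary $L>L(\widehat A)$. To conclude that $\widehat A$ is a trap, we check that it is feasible and not globally optimal.

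**Feasibility.** For $K\ge2$, this follows from Lemma 8. For $K=1$, taking $2\eta<\alpha$ ensures that the largest entry of each row is observed. At that entry, the sum in (5) is nonnegative. Since the gradient vanishes, $\widehat A_{ij}\le Y_{ij}\le1$. The smallest entry is nonnegative by the same argument.

**Suboptimality.** In the noiseless model, take $j\in I_+$ and $k\in I_-$ in one cluster. By (8), $\widehat A_{ij}>\widehat A_{ik}$ where both entries are observed, and $\widehat A_{ij}<\widehat A_{ik}$ where neither is. Both kinds of rows exist, so $L(\widehat A)>0=L(A^*)$.

In the Bernoulli model, Lemma 8 gives $L(\widehat A)\ge\|T\|_F^2-o(1)nd$, while (E3) gives $L(A^*)=\|T\|_F^2-(\gamma^2+o(1))nd$. Lemma 8 also gives $\|\widehat A-A^*\|_F^2\ge\gamma^2nd/2$.

**Theorem 1.** Here $K=1$, and the reversal was just shown. Each row contains at least $(q-\eta^2)d/2$ disjoint pairs of unobserved entries with $j\in I_+$ and $k\in I_-$. Each pair contributes $(1-\widehat A_{ij})^2+\widehat A_{ik}^2\ge1/2$ to the error. Since $q\ge28/29$, the total is at least $0.24\,nd$.

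**Theorems 4 and 5.** Call $\pi$ *balanced* if, for every $a$, the number of columns of $I_+$ in its first $a$ positions is within $m/8$ of $a/2$. By Hoeffding's inequality and (4), at most an $(nd)^{-3}$ fraction of permutations are unbalanced. By Markov's inequality, with probability at least $1-1/(nd)$, all but a $1/(nd)$ fraction of permutations are balanced and satisfy (E1)–(E3).

Take such a $\pi$. Suppose that $\pi(a)\in S_\ell$ and $\pi(b)\in S_{\ell'}$ with $\ell'\le\ell+1$. Comparing their ranks within their own groups gives

$$(b-a)/2\le2m+m'+m/4<3m.$$

Hence $b-a\ge3d/K$ forces $\ell'\ge\ell+2$. By (10), $\widehat A$ follows $\pi$ at resolution $K$.

If a matrix follows $\pi$, the position of each column in $\pi$ is within $3d/K$ of its rank in the first row, with ties broken in a fixed way. So one matrix follows at most $(7d/K)^d$ permutations. The number of traps is therefore at least $\frac12d!\,(7d/K)^{-d}\ge(K/20)^d$. ∎

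## C PROOF OF THEOREM 2

Fix a small $\zeta>0$. For large $C$, we have $1/d\le\zeta$ and $\lambda nd\le\zeta$, and $\omega$ is $\zeta$-regular with the required probability. In this appendix, $o(1)$ tends to zero with $\zeta$, uniformly over stationary points. By (6), for all $x\in[-1,1]^n$ and $y\in[-1,1]^d$,

$$\operatorname*{avg}_{i,k}\,x_iy_k(\omega_{ik}-p)=o(1). \tag{16}$$

Let $A$ be stationary, and define

$$w_{jk}=\|(A_k-A_j)_+\|^2,\qquad\varphi_{jk}(t)=w_{jk}t_+-w_{kj}t_-,\qquad F_{ij}=\operatorname*{avg}_k\varphi_{jk}(A_{ij}-A_{ik}).$$

By (5), $F_{ij}=0$ off $\Omega$, and $|A_{ij}-Y_{ij}|\le4\zeta$ on $\Omega$. Reset the observed entries to $Y$, and recompute $w,\varphi,F$. We may thus assume that $A=Y$ on $\Omega$ and that $F_{ij}=o(1)$ uniformly off $\Omega$. Put $E_{ij}=|A_{ij}-Y_{ij}|$ and $\bar\omega=1-\omega$.

**Step 1: unobserved entries are nearly constant within columns.** Define

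$$D_{ii'j}=\bar\omega_{ij}\bar\omega_{i'j}(A_{ij}-A_{i'j}),\qquad V_j=\operatorname*{avg}_{i,i'}D_{ii'j}^2.$$

Then $\operatorname{avg}_{i,i',j,k}D_{ii'j}\varphi_{jk}(A_{ij}-A_{ik})=o(1)$. We split this average according to $\omega_{ik}$.

Consider the part with $\omega_{ik}=0$. For fixed $i,j$, the summand is a function of $i'$ times a function of $k$. By (16), inserting the factor $\bar\omega_{i'k}/q$ costs $o(1)$. Put $t=A_{ij}-A_{ik}$ and $t'=A_{i'j}-A_{i'k}$. Symmetrizing in $i,i'$ and in $j,k$ then gives

$$\frac1{4q}\operatorname{avg}\,\bar\omega_{ij}\bar\omega_{i'j}\bar\omega_{ik}\bar\omega_{i'k}\,(t-t')\big(\varphi_{jk}(t)-\varphi_{jk}(t')\big),$$

which is nonnegative because $\varphi_{jk}$ is non-decreasing.

In the part with $\omega_{ik}=1$, we have $\varphi_{jk}(A_{ij}-A_{ik})=c_{jk}\big(A_{ij}-\frac{1+\chi_k}2\big)$. Here $c_{jk}=w_{kj}$ for $k\in I_+$, and $c_{jk}=w_{jk}$ for $k\in I_-$. For fixed $i',j$, (16) lets us replace $\omega_{ik}$ by $p$. Antisymmetry of $D$ in $i,i'$ turns the result into $\frac p2\operatorname{avg}_{j,k}c_{jk}V_j$. We conclude that $\operatorname{avg}_{j,k}c_{jk}V_j=o(1)$.

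If $j$ and $k$ lie in the same group $I\in\{I_+,I_-\}$, then $c_{jk}\ge\operatorname{avg}_i\omega_{ij}E_{ik}^2$. Another use of (16) gives

$$\Big(\operatorname*{avg}_{j\in I}V_j\Big)\Big(\operatorname*{avg}_{k\in I}\|E_k\|^2\Big)=o(1).$$

Since $V_j\le2\|E_j\|^2$, we get $\operatorname{avg}_jV_j=o(1)$. Let $x_j\in[0,1]$ be the mean of $E_{ij}$ over the unobserved entries of column $j$. We have shown that

$$\operatorname*{avg}_{i,j}(E_{ij}-\bar\omega_{ij}x_j)^2=o(1). \tag{17}$$

**Step 2: testing along the error.** Let

$$\Theta=\operatorname*{avg}_{j,k}\big\langle\Gamma(A_j-A_k),(A-Y)_j-(A-Y)_k\big\rangle=2\operatorname*{avg}_{i,j}F_{ij}(A_{ij}-Y_{ij})=o(1).$$

As a function of $A\in[0,1]^{n\times d}$, $\Theta$ is Lipschitz in the normalized Frobenius norm, with an absolute constant. By (17) and regularity, we may compute it up to $o(1)$ using $E_{ij}=\bar\omega_{ij}x_j$ and the limiting pattern frequencies.

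A pair in the same group contributes $2f(A_j-A_k)\ge2p^2q^2x_j^2x_k^2$.

For $j\in I_+$ and $k\in I_-$, put $\sigma=x_j+x_k-1$. The vector $A_j-A_k$ takes the values $1,\ 1-x_k,\ 1-x_j,\ -\sigma$, with frequencies $p^2,pq,pq,q^2$. The pair contributes zero if $\sigma\le0$. Otherwise it contributes $pq^3M$, where

$$M=\sigma\Big[(1+\sigma)r+(1+2\sigma)\big((1-x_j)^2+(1-x_k)^2\big)-\sigma(1-\sigma)\Big].$$

We claim that $M\ge-2r^*x_j^2x_k^2$. Write $1-x_j=a+h$ and $1-x_k=a-h$, so that $\sigma=1-2a$. Then

$$M=2(1-a)\big[r\sigma-a\sigma(1-4a)\big]+2\sigma(3-4a)h^2.$$

If $a\ge1/4$, this is nonnegative. If $a<1/4$, then (2) and $r\ge r^*$ give $M\ge-2r^*(1-a)^4+2h^2$. Also $x_j^2x_k^2\ge(1-a)^4-2h^2$. The claim follows because $r^*\le1/2$.

Put $u_\pm=\operatorname{avg}_{j\in I_\pm}x_j^2$. Averaging over all pairs gives

$$o(1)\ge r(u_+^2+u_-^2)-2r^*u_+u_-\ge(r-r^*)(u_+^2+u_-^2).$$

Since $r>r^*$, both $u_\pm$ are $o(1)$. By (17), $\|A-Y\|_F^2=o(1)nd$. Taking $\zeta$ small proves the theorem. ∎

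## D PROOF OF PROPOSITION 3

Since $\beta>1/9$, we can choose $\tau\in(0,1/2)$ with $\beta(1-2\tau)\ge(1-\beta)/(8-4\tau)$.

Let $A$ be stationary, and take two columns, ordered so that $u=Y_j-Y_k\ge0$. Put $v=A_j-A_k$ and $x=v_+$. Then

$$\langle\Gamma(v),v-u\rangle\ge2f(v)-\|v_-\|^2\langle x,u\rangle=\tau f(v)+\frac{\|v_-\|^2}n\sum_i\big((2-\tau)x_i^2-x_iu_i\big).$$

Completing the square bounds each summand below by $-u_i^2/(8-4\tau)$. Expanding instead around $x_i=u_i$, and using $|x_i-u_i|\le|v_i-u_i|$, bounds it below by

$$(1-2\tau)u_i^2-\frac9{4\tau}(v_i-u_i)^2.$$

Use the second bound in rows where both entries are observed, and the first bound elsewhere. By the hypothesis and the choice of $\tau$, the terms in $u_i^2$ have a nonnegative sum. Since $\|v_-\|\le1$,

$$\langle\Gamma(v),v-u\rangle\ge\tau f(v)-\frac9{4\tau n}\sum_i\omega_{ij}\omega_{ik}(v_i-u_i)^2.$$

Both sides are unchanged when $j$ and $k$ are swapped. Let $B=\sum_{(i,j)\in\Omega}(A_{ij}-Y_{ij})^2$. Over all ordered pairs of columns, the last sums total at most $2dB$. Thus (5) gives

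$$0=\sum_{i,j}\frac{\partial L}{\partial A_{ij}}(A_{ij}-Y_{ij})\ge\Big(2-\frac{18\lambda nd}\tau\Big)B+2\tau\lambda R(A).$$

For $0<\lambda\le\tau/(18nd)$, this forces $B=R(A)=0$. Hence $L(A)=0$, and $A$ is a global minimum. ∎
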